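\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{coro}{\sc Corollary}[section]
\newtheorem{lemma}{\sc Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{frontmatter}

\title{\textbf{A quadratic law for the aggregation of distributed cell means from sample moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the weighted average estimator of Lu, Ma, Li and Hou, each agent sends two vectors, and the server aims at the risk of known inverse-variance weights. We ask how far this can be improved when each of $K$ agents sends its first $r$ sample moments. We consider a balanced one-way layout of any dimension, with $m$ observations per cell and agent. The errors are sub-Gaussian with unknown shapes, their variances have a density bounded below on $[1,\kappa]$, and $m,K\to\infty$ with $r\ge2$ fixed. The inverse-variance risk is attainable when $K=o(m^{r^2/4})$, and no function of the messages attains it when $K/m^{3r^2}\to\infty$. In the second regime, the minimax risk lies between the risks of the best polynomial weights of degrees about $3r^2/2$ and $r^2/4$. Consequently, for $\kappa\ge2$ and $\eta\le1/2$, the number of moment vectors needed to guarantee limiting efficiency $1-\eta$ with no restriction on $K$ is of exact order $\kappa^{1/4}\sqrt{\log(1/\eta)}$.
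\end{abstract}

\begin{keyword}
distributed learning \sep estimated weights \sep minimax lower bound \sep sample moments \sep symmetric polynomials
\end{keyword}
\end{frontmatter}

\section{Introduction}

In distributed learning, $K$ agents hold $n$ observations each, and a server estimates a common parameter from their messages. The server would like to use all $N=Kn$ observations efficiently. When the noise level varies between agents, this means giving more weight to the accurate ones, and their accuracy must itself be estimated.

Some methods use several rounds of communication \citep{jordan}. Among those that use one, \citet{zhang} and \citet{lee} study simple averages, and \citet{zhu} weight the local estimates by full inverse covariance matrices. \citet{lu} proposed the weighted average estimator (WAVE), in which every coordinate is weighted by its inverse estimated variance. An agent then sends only two $p$-dimensional vectors. Their theory requires $K=o(N^{1/3})$, and they attribute this limitation to the estimation of the variances.

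That estimated weights cause bias is well known \citep{altonji}. \citet{guerre} analyse this bias for many general estimators and show that it restricts how many of them can be aggregated. \citet{gu} make the weights independent of the estimates by sample splitting. For likelihood models, \citet{bonhomme}, building on \citet{waterman}, combine sample splitting with orthogonality of order $q$ and allow $o(n^q)$ groups. These remedies require special computations on the local data. Lower bounds such as those of \citet{duchi} and \citet{arjevani} restrict the number of bits, and do not determine the value of a given list of summaries.

This leaves a natural question. The two vectors of WAVE correspond to a mean and a variance. If the agents also report skewness, kurtosis and further moments, how many agents can be aggregated efficiently, and what is lost beyond that number?

We answer it, up to constant factors in the number $r$ of moments, for least squares in a balanced one-way layout. There are $m=n/p$ observations per cell. The errors are sub-Gaussian with unknown shapes, and their variances are spread over $[1,\kappa]$ with a density bounded below. For fixed $r\ge2$ and $m,K\to\infty$, we show the following.
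\begin{enumerate}
\item[(a)] The risk of known inverse-variance weights is attainable if $K=o(m^{r^2/4})$. It is unattainable if $K/m^{3r^2}\to\infty$. Thus the admissible exponent of $K$ is finite for every $r$, but it grows quadratically in $r$.
\item[(b)] For every growth rate of $K$, the server can match any weight that is a polynomial of degree at most $(r-1)^2/4$ in the true variance. If $K/m^{3r^2}\to\infty$, no rule does better in the minimax sense than the best polynomial weight of degree at most $3r^2/2$.
\end{enumerate}

On the methodological side, we give an explicit estimating function. It has the leave-one-out form that characterizes symmetric unbiased estimators of zero under a mean constraint \citep{hoeffding}. The quadratic gain comes from building the weights out of complete symmetric polynomials, which change only linearly when one variable is removed. On the theoretical side, we prove a degree bound for a subalgebra generated by these polynomials and turn it into a lower bound for all estimators. The last step uses the duality between moment matching and polynomial approximation, as in \citet{lepski} and \citet{cai}.

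We use the following notation. The $N(0,s)$ density is $\phi_s$, and $\phi=\phi_1$. For a signed measure or an integrable function $\mu$, we write $S_\#\mu$ for its image under a map $S$, and $\|\mu\|_{\rm TV}$ for its total variation norm. In polynomials in $x_1,x_2,\dots$, the variable $x_i$ has weight $i$, and ``homogeneous'' refers to this weight. Constants $C$ never depend on $m$, $K$ or $p$.

Section 2 constructs the estimator. Section 3 states the upper and lower bounds. Section 4 evaluates the guarantees numerically, and Section 5 discusses their scope. All proofs are in the Appendix.

\section{Methodologies}

Agent $j$ observes
\begin{equation}\label{model}
Y_{ji}^{(d)}=\beta_\star^{(d)}+e_{ji}^{(d)},\qquad i=1,\dots,m,\quad d=1,\dots,p.
\end{equation}
This is linear regression on $p$ indicator covariates with $n=mp$ observations. The agents draw their error laws $(F_j^{(1)},\dots,F_j^{(p)})$ independently from an unknown distribution $\Pi$. Given these laws, the errors are independent and $e_{ji}^{(d)}\sim F_j^{(d)}$. Each $F_j^{(d)}$ has mean zero, and its variance $s_j^{(d)}$ has density $g$ under $\Pi$. We work coordinate by coordinate and omit $d$ when possible.

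Fix $r\ge2$. Each agent sends its first $r$ sample moments for every coordinate, a total of $rp$ numbers. The server can then compute the sample mean $\bar Y_j$ and, for every $\theta$,
\[
M_{jk}(\theta)=\frac1m\sum_{i=1}^m(Y_{ji}-\theta)^k,\qquad k\le r.
\]
Write $\hat s_j=M_{j2}(\bar Y_j)$. In model (\ref{model}), the local adaptive lasso with deterministic tuning and its sandwich variance are functions of $(\bar Y_j,\hat s_j)$. Hence WAVE is one of the rules available when $r=2$.

Suppose for a moment that the variances were known and that agent $j$ received weight $w(s_j)$. The weighted average would have asymptotic variance $V(w)/(Km)$, where
\[
V(w)=\frac{\int s\,w(s)^2g(s)\,ds}{\{\int w(s)g(s)\,ds\}^2}.
\]
Define
\[
V_L=\min_{\deg w\le L}V(w),\qquad V_\infty=\Big\{\int s^{-1}g(s)\,ds\Big\}^{-1},
\]
where the minimum is over polynomials. Thus $V_0$ belongs to the simple average (SAVE). The benchmark $V_\infty$ belongs to $w(s)=1/s$, the ideal weight in Proposition 2.1 of \citet{lu}.

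To imitate a polynomial weight $w$, we use the polynomials $h_k(x_1,\dots,x_k)$ defined by
\begin{equation}\label{hdef}
\exp\Big(\sum_{i\ge1}\frac{x_iy^i}{i}\Big)=\sum_{k\ge0}h_k\,y^k .
\end{equation}
They express the complete symmetric polynomials through power sums \citep[Section I.2]{macdonald}, and $h_k$ is homogeneous of weight $k$. With $h_{-1}=0$, definition (\ref{hdef}) gives
\begin{equation}\label{hid}
\frac{\partial h_k}{\partial x_1}=h_{k-1},\qquad h_k(x_1-u,\dots,x_k-u^k)=h_k-u\,h_{k-1}.
\end{equation}
Put
\[
a=\lfloor r/2\rfloor,\qquad b=\lfloor (r-1)/2\rfloor,\qquad L_r=ab=\lfloor(r-1)^2/4\rfloor .
\]
Define polynomials $q_i(x_2,\dots,x_a)$ and an operator $\mathcal G$ by
\begin{equation}\label{Gdef}
(a!\,h_a)^b=\sum_{i=0}^{L_r}q_i\,\frac{d^i}{dx_1^i}x_1^{L_r},\qquad
(\mathcal Gw)(x_1,\dots,x_a)=\sum_{i=0}^{L_r}q_i\,w^{(i)}(x_1).
\end{equation}
Here $q_0=1$, and $q_i$ is homogeneous of weight $i$. Expand
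\begin{equation}\label{cdef}
(\mathcal Gw)(x_1-u,\dots,x_a-u^a)=\sum_{l\ge0}c_l(\bm x)\,u^l .
\end{equation}
The estimating function of agent $j$ is
\begin{equation}\label{Psi}
\Psi_j(\theta)=\sum_{l=0}^{b}c_l(\bm x)\,\frac{M_{j,2l+1}(\theta)}{m^l},\qquad\text{where } x_k=\frac{M_{j,2k}(\theta)}{m^{k-1}} .
\end{equation}
It involves moments of order at most $\max(2a,2b+1)=r$.

\begin{prop}\label{bias}
Let $w$ be a fixed polynomial, and assume condition (C1) of Section 3.
\begin{description}
\item[(1)] If $\deg w\le L_r$, then $\E\Psi_j(\beta_\star)=0$ for every $m$.
\item[(2)] For any degree, $m\{\E\Psi_j(\beta_\star)\}^2\le Cm^{-\lceil r^2/4\rceil}$.
\end{description}
\end{prop}

The estimator takes one step from the simple average $\bar\beta=K^{-1}\sum_j\bar Y_j$:
\begin{equation}\label{est}
\widetilde\beta_w=\bar\beta+\frac{K^{-1}\sum_{j}\Psi_j(\bar\beta)}{\max\{\bar w,\,1/K\}},\qquad \bar w=\frac1K\sum_{j=1}^Kw(\hat s_j).
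\end{equation}

\begin{algorithm}[htbp]
\caption{Aggregation from $r$ moment vectors.}
\KwIn{The local data, an integer $r\ge2$ and a polynomial $w$.}
\KwOut{The estimator $\widetilde{\bm\beta}_w$.}
Every agent sends the first $r$ sample moments of each cell\;
The server computes $c_0,\dots,c_b$ from (\ref{Gdef}) and (\ref{cdef})\;
The server evaluates (\ref{Psi}) and (\ref{est}) for each coordinate.
\end{algorithm}

\textbf{\em Comparison with ordinary leave-one-out weights.} One could weight each observation by $w$ evaluated at the second moment of the remaining observations. This is also unbiased, but a weight of degree $L$ then needs moments up to order $2L+1$. The operator $\mathcal G$ adds small terms that cancel the high powers of $u$. For example, when $r=5$,
\[
\mathcal Gw=w(x_1)+\frac{x_2}{6}\,w''(x_1)+\frac{x_2^2}{24}\,w^{(4)}(x_1).
\]
So five moments handle every quartic weight exactly, where the ordinary construction needs nine.

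\section{Theoretical analysis}

We use three conditions, in which $\kappa>1$ and $M\ge2$ are constants.
\begin{description}
\item[(C1)] Every error law has mean zero and variance $s\in[1,\kappa]$, and satisfies $\E\exp\{e^2/(4s)\}\le M$.
\item[(C2)] For every coordinate, the variance has the fixed density $g$ on $[1,\kappa]$, and $\inf_{[1,\kappa]} g>0$.
\item[(C3)] The integer $r\ge2$ is fixed, $m\to\infty$ and $K\to\infty$. The dimension $p\ge1$ is arbitrary.
\end{description}
Condition (C1) allows skewed errors whose shape depends on their variance. Condition (C2) says that the variances fill an interval. Taking its left end to be 1 is a choice of units.

\begin{theorem}\label{upper}
Assume (C1)--(C3), and let $w$ be a fixed polynomial with $\int wg>0$. Suppose that $\deg w\le L_r$ or that $K=o(m^{\lceil r^2/4\rceil})$. Then, uniformly in $\bm\beta_\star$ and $\Pi$,
\begin{description}
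\item[(1)] $(Km/p)\,\E\|\widetilde{\bm\beta}_w-\bm\beta_\star\|_2^2\to V(w)$;
\item[(2)] $\sqrt{Km}\,(\widetilde\beta_w^{(d)}-\beta_\star^{(d)})$ converges in law to $N(0,V(w))$ for each $d$.
\end{description}
\end{theorem}

To see how far this can be improved, define the minimax risk
\[
\mathcal R_r=\inf_{\widetilde{\bm\beta}}\ \sup_{\bm\beta_\star,\Pi}\ \frac{Km}{p}\,\E\|\widetilde{\bm\beta}-\bm\beta_\star\|_2^2 .
\]
The infimum is over all measurable functions of the messages, which may depend on $g$. The supremum is over $\bm\beta_\star\in\R^p$ and all $\Pi$ satisfying (C1) and (C2). Put
\[
U_r=\lfloor(r-1)(3r+1)/2\rfloor .
\]

\begin{theorem}\label{main}
Under (C1)--(C3), the following hold.
\begin{description}
\item[(1)] For every growth rate of $K$, $\ V_\infty\le\liminf\mathcal R_r\le\limsup\mathcal R_r\le V_{L_r}$.
\item[(2)] If $K=o(m^{\lceil r^2/4\rceil})$, then $\mathcal R_r\to V_\infty$.
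\item[(3)] If $K/m^{3r^2}\to\infty$, then $\liminf\mathcal R_r\ge V_{U_r}>V_\infty$.
\end{description}
\end{theorem}

Part (3) is the main lower bound. Its proof uses error densities that are uniformly close, in ratio, to Gaussian ones. It also moves each coordinate by only $O((Km)^{-1/2})$ around an arbitrary point. Hence knowing the support of a sparse $\bm\beta_\star$ does not remove the loss on the active coordinates.

The quadratic degree in part (3) comes from the next result. Informally, a change in the $k$th moment of the errors acts on the law of the message through $h_k$. The server wants to detect $h_1$, and $h_2,h_3,\dots$ are nuisance directions. In high enough weight, the nuisance directions generate everything.

\begin{prop}\label{algebra}
Set $x_i=0$ for $i>r$ in (\ref{hdef}). Every homogeneous polynomial in $\R[x_1,\dots,x_r]$ of weight greater than $3r^2-2r$ is a polynomial in $h_2,h_3,\dots$.
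\end{prop}

We now express Theorem \ref{main} as a communication cost. Let
\[
\mathrm{Eff}_r(\kappa)=\inf_g\ \frac{V_\infty}{\limsup_{m,K\to\infty}\mathcal R_r},\qquad
\vartheta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
Here $g$ ranges over the densities allowed by (C2), and the upper limit imposes no relation between $m$ and $K$.

\begin{coro}\label{cost}
Under (C1)--(C3), the following hold.
\begin{description}
\item[(1)] Let $K\asymp m^\alpha$ with $\alpha>0$. Then $\mathcal R_r\to V_\infty$ if $r>2\sqrt\alpha$, and $\liminf\mathcal R_r>V_\infty$ if $r<\sqrt{\alpha/3}$.
\item[(2)] $\tanh^2\{(L_r+1)\vartheta\}\le\mathrm{Eff}_r(\kappa)\le\tanh^2\{(U_r+1)\vartheta\}$. The left-hand efficiency is guaranteed by (\ref{est}) with a polynomial $w$ that depends only on $r$ and $\kappa$.
\item[(3)] For $0<\eta<1$, let $r_\star$ be the least $r\ge2$ with $\mathrm{Eff}_r(\kappa)\ge1-\eta$, and let $\Lambda=\vartheta^{-1}\operatorname{arccosh}(\eta^{-1/2})$. Then
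\[
\sqrt{2\Lambda/3}\le r_\star\le2\sqrt\Lambda+2 .
\]
In particular, $r_\star\asymp\kappa^{1/4}\sqrt{\log(1/\eta)}$ uniformly over $\kappa\ge2$ and $\eta\le1/2$.
\end{description}
\end{coro}

If $p\asymp n^\nu$ and $K\asymp N^\xi$ with $0\le\nu<1$ and $0<\xi<1$, then $\alpha=\xi/\{(1-\xi)(1-\nu)\}$. So for every such pair $(\nu,\xi)$, a fixed number of moment vectors attains the benchmark at cost $O(p)$. On the other hand, for every fixed $r$ and $\xi$, the benchmark is out of reach once $\nu$ is close enough to one. In particular, the growth conditions $\nu<1$ and $K=o(N^{1/3})$ of \citet{lu} do not by themselves make the benchmark attainable, however the server processes the two vectors.

\section{Numerical studies}

Table \ref{tab} evaluates the guarantee in Corollary \ref{cost}(2). The entries are values of a limiting formula, not simulation results. The ratio $\kappa=20$ is that of the heterogeneous setting in Experiment 1 of \citet{lu}. At this ratio, five vectors guarantee a limiting efficiency above $95\%$ for every growth rate of $K$.

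\begin{table}[htbp]
\centering
\caption{The guaranteed efficiency $\tanh^2\{(L+1)\vartheta\}$, rounded to three decimals, with $L=0$ for SAVE and $L=L_r$ otherwise. Parentheses give the value for $L=\lfloor(r-1)/2\rfloor$, the degree reached by ordinary leave-one-out weights.}\label{tab}
\begin{tabular}{rccccc}
\toprule
$\kappa$&SAVE&$r=3$&$r=5$&$r=7$&$r=9$\\
\midrule
20&0.181&0.520 (0.520)&0.959 (0.770)&1.000 (0.900)&1.000 (0.959)\\
100&0.039&0.145 (0.145)&0.582 (0.290)&0.930 (0.443)&0.996 (0.582)\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}

In model (\ref{model}), $r$ moment vectors allow full inverse-variance efficiency up to $m^{\Theta(r^2)}$ agents. Well beyond that number, they are worth as much as a polynomial weight of degree $\Theta(r^2)$. The upper and lower bounds agree in order, but their constants differ, and we have not determined the exact ones.

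The results have three further limitations. First, they are limits with $r$ fixed, and high sample moments may need a large $m$ before the limits are accurate. Second, the estimator is constructed for the one-way layout. The lower bound carries over to any model class containing this layout with these messages, but we do not claim the upper bound for general designs or losses. Third, the lower bound concerns moment messages. It does not cover messages based on sample splitting, as suggested by \citet{lu} and used by \citet{gu}. It shows that some such change on the agents' side is necessary: no fixed list of moments allows full efficiency for all $K$.

\section*{Appendix: Proof of main theorems}

\noindent\textbf{Proof of Proposition \ref{bias}.}
Fix an agent, omit $j$, condition on its error law and take $\theta=\beta_\star$. With $u_i=e_i^2/m$ we have $x_k=\sum_iu_i^k$. Hence $(\mathcal Gw)(x_1-u_i,\dots,x_a-u_i^a)$ does not involve $e_i$. By (\ref{cdef}),
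\[
\sum_{l\ge0}c_l(\bm x)\frac{M_{2l+1}}{m^l}=\frac1m\sum_{i=1}^me_i\,(\mathcal Gw)(x_1-u_i,\dots,x_a-u_i^a),
\]
and the right side has mean zero. Therefore
\begin{equation}\label{tail}
\E\Psi(\beta_\star)=-\sum_{l>b}m^{-l}\,\E\{c_l(\bm x)M_{2l+1}\}.
\end{equation}

\textit{Proof of result (1).} The operator $\mathcal G$ commutes with differentiation in $x_1$ and maps $x_1^{L_r}$ to $(a!h_a)^b$. If $\deg w\le L_r$, then $\mathcal Gw$ is a linear combination of $x_1$-derivatives of $h_a^b$. By the first identity in (\ref{hid}), it is a linear combination of products of $b$ factors from $h_0,\dots,h_a$. By the second, (\ref{cdef}) has degree at most $b$ in $u$. So (\ref{tail}) vanishes.

\textit{Proof of result (2).} Give $u$ weight one, and expand each $w^{(i)}(x_1-u)$ in (\ref{cdef}) around $x_1$. The coefficient of $w^{(k)}(x_1)$ is homogeneous of weight $k$ in $u,x_2,\dots,x_a$. Thus
\[
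c_l(\bm x)=\sum_{k\ge l}w^{(k)}(x_1)\,q_{kl}(x_2,\dots,x_a),
\]
where $q_{kl}$ is homogeneous of weight $k-l$ and does not depend on $w$. The derivatives of order at most $L_r$ at a point can be prescribed freely by a polynomial of degree at most $L_r$. The proof of (1) therefore gives $q_{kl}=0$ whenever $l>b$ and $k\le L_r$.

By (C1), in every $L^q$ norm we have $x_1=O(1)$, $M_{2l+1}=O(1)$, and $x_i=O(m^{1-i})=O(m^{-i/2})$ for $i\ge2$. Each remaining term of (\ref{tail}) is thus $O(m^{-(k+l)/2})$, with $k\ge L_r+1$ and $l\ge b+1$. Hence $m\{\E\Psi(\beta_\star)\}^2\le Cm^{-(L_r+b+1)}$. Finally, $L_r+b+1=b(a+1)+1=\lceil r^2/4\rceil$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}.}
Fix a coordinate. All bounds below are uniform in this coordinate, in $\bm\beta_\star$ and in $\Pi$. Put $z=\sqrt m(\bar Y_j-\theta)$, and expand each $M_{jk}(\theta)$ around $\bar Y_j$. Since $q_0=1$,
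\begin{equation}\label{lin}
\sqrt m\,\Psi_j(\theta)=z\,w(\hat s_j)+m^{-1/2}Q\big(z,M_{j2}(\bar Y_j),\dots,M_{jr}(\bar Y_j),m^{-1/2}\big)
\end{equation}
for a fixed polynomial $Q$.

Let $Z_j=\sqrt m(\bar Y_j-\beta_\star)$ and $\bar Z=K^{-1}\sum_jZ_j$. By (C1) and the Marcinkiewicz--Zygmund inequality, the variables $Z_j$, $\sqrt K\bar Z$, $\sqrt m(\hat s_j-s_j)$ and $M_{jk}(\bar Y_j)$ are bounded in every $L^q$.

The variables $\zeta_j=\sqrt m\,\Psi_j(\beta_\star)$ are i.i.d. and bounded in every $L^q$. By (\ref{lin}), $\E\zeta_j^2\to\int sw^2g$. By Proposition \ref{bias}, $K(\E\zeta_j)^2\to0$. Hence $W=K^{-1/2}\sum_j\zeta_j$ is bounded in every $L^q$ and $\E W^2\to\int sw^2g$. By Lyapunov's theorem, $W$ is asymptotically $N(0,\int sw^2g)$.

Next, $\E\bar w\to\int wg>0$, and $\bar w-\E\bar w=O(K^{-1/2})$ in every $L^q$. So $\mathbb P(\bar w<\frac12\int wg)$ is smaller than every power of $1/K$. With $\bar w_+=\max\{\bar w,1/K\}$, it follows that $1/\bar w_+\to1/\int wg$ and $\bar w/\bar w_+\to1$ in every $L^q$.

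At $\theta=\bar\beta$ we have $z=Z_j-\bar Z$. Thus (\ref{est}) and (\ref{lin}) give
\[
\sqrt{Km}\,(\widetilde\beta_w-\beta_\star)=\frac{W}{\bar w_+}+\sqrt K\bar Z\Big(1-\frac{\bar w}{\bar w_+}+\frac{R}{\sqrt m\,\bar w_+}\Big),
\]
where $R$ is bounded in every $L^q$. By H\"older's inequality, the right side is $W/\int wg+o(1)$ in $L^2$. Both results follow. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{algebra}.}
Let $\mathcal A=\R[x_1,\dots,x_r]$ and $\mathcal B=\R[h_2,h_3,\dots]\subset\mathcal A$. Differentiating (\ref{hdef}) in $y$ gives Newton's identities
\begin{equation}\label{newton}
kh_k=\sum_{i=1}^{\min(k,r)}x_ih_{k-i},\qquad h_0=1,\quad h_1=x_1 .
\end{equation}
They show recursively that $\mathcal A=\mathcal B[x_1]$.

\textit{Step 1: $\mathcal A=\mathcal B+\mathcal Bx_1+\dots+\mathcal Bx_r$.} For $1\le i\le r$, and with $x_{r+1}=0$, identity (\ref{newton}) gives
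\[
x_1x_i=(i+1)h_{i+1}-x_{i+1}-\sum_{l<i}h_{i+1-l}\,x_l .
\]
So the $\mathcal B$-module generated by $1,x_1,\dots,x_r$ is closed under multiplication by $x_1$. It therefore contains $\mathcal B[x_1]=\mathcal A$.

\textit{Step 2: an ideal of $\mathcal A$ inside $\mathcal B$.} Consider the $(2r-1)\times r$ matrix
\[
\mathbf T=(h_{k-i})_{r+2\le k\le3r,\ 1\le i\le r}.
\]
Its entries lie in $\mathcal B$. By (\ref{newton}), so do the entries of $\mathbf T(x_1,\dots,x_r)^\top$. By Cramer's rule, every $r\times r$ minor $\Delta$ of $\mathbf T$ satisfies $\Delta x_i\in\mathcal B$ for all $i$. Step 1 then gives $\Delta\mathcal A\subset\mathcal B$. Hence the ideal $\mathcal I$ of $\mathcal A$ generated by these minors is contained in $\mathcal B$.

\textit{Step 3: $\mathbf T$ has rank $r$ at every nonzero $\bm x\in\mathbb C^r$.} Suppose that $\mathbf T\bm v=0$ with $\bm v\ne0$. Put $P(y)=\sum_ix_iy^i/i$ and $Q(y)=\sum_iv_iy^{i-1}$. The coefficients of $y^{r+1},\dots,y^{3r-1}$ in $Qe^P$ vanish. So
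\[
Qe^P=R+O(y^{3r})
\]
for a polynomial $R$ of degree at most $r$. Moreover $R\neq0$, because $Qe^P$ vanishes to order at most $r-1$ at zero. It follows that
\[
e^P\,(Q'R-QR'+P'QR)=(Qe^P)'R-Qe^PR'=O(y^{3r-1}).
\]
The polynomial in parentheses has degree at most $3r-2$, so it is zero. This is impossible: $P'\ne0$, and hence $P'QR$ has larger degree than $Q'R-QR'$.

\textit{Step 4: the top weight of $\mathcal A/\mathcal I$.} By Step 3, $\mathcal A/\mathcal I$ is finite-dimensional. So $\mathcal I$ has codimension $r=(2r-1)-r+1$.

We use the theorem of \citet{eagon}; see \citet[Theorem A2.10]{eisenbud}. Let $F\to G$ be a map of free modules of ranks $f\ge r$ over a polynomial ring, and suppose that its ideal of maximal minors has codimension $f-r+1$. Then the quotient by this ideal has a free resolution whose zeroth term is the ring and whose $t$th term is
\[
\textstyle\bigwedge^{r+t-1}F\otimes(\operatorname{Sym}^{t-1}G)^*\otimes(\bigwedge^rG)^*,\qquad 1\le t\le f-r+1 .
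\]
The resolution is graded when the map is.

In our case $F$ has generators of weights $r+2,\dots,3r$, and $G$ has generators of weights $1,\dots,r$. The largest weight of a generator in the resolution occurs at $t=r$ and equals
\[
\sum_{k=r+2}^{3r}k-(r-1)-\frac{r(r+1)}2=4r^2-r-\frac{r(r+1)}2 .
\]
Let $H(z)$ be the Hilbert series of $\mathcal A/\mathcal I$, which is a polynomial. By the resolution, the degree of $H(z)\prod_{i=1}^r(1-z^i)$ is at most the displayed number. Therefore $\deg H\le4r^2-r-r(r+1)=3r^2-2r$. Every homogeneous polynomial of larger weight lies in $\mathcal I\subset\mathcal B$. \hfill$\square$

\medskip
Two lemmas turn this into a statement about distributions. For a real vector $\bm y$ of any length, define
\[
S(\bm y)=\sum_i\big(y_i,\ y_i^2/2,\ \dots,\ y_i^r/r\big)\in\R^r .
\]
The first lemma uses the standard device of splitting off a smooth component; see, for example, \citet{bally}.

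\begin{lemma}\label{smooth}
Let $J\ge1$, and let $\varrho$ be a fixed finite signed measure on $\R^r$ with finite absolute moments of order $J$. If all its moments of order less than $J$ vanish, then $\|\varrho*S_\#\phi^{\otimes m}\|_{\rm TV}=O(m^{-J/2})$.
\end{lemma}

\begin{proof}
On $\R^r$, the Jacobian of $S$ is a Vandermonde determinant. Hence $S_\#\phi^{\otimes r}\ge c\psi$ for some $c>0$ and some probability density $\psi$ that is the square of a smooth compactly supported function. Split the $m$ observations into blocks of size $r$, and apply a binomial tail bound to the number of blocks drawn from $\psi$. This gives
\[
S_\#\phi^{\otimes m}=\psi^{*Jm'}*\mu_1+\mu_2,
\]
where $m'\asymp m$, $\|\mu_1\|_{\rm TV}\le1$, and $\|\mu_2\|_{\rm TV}$ is exponentially small in $m$.

The function $\partial_i\psi^{*m'}$ is the image, under summation, of $\psi^{\otimes m'}$ multiplied by the average of the $m'$ scores $\partial_i\psi/\psi$. These scores are independent and centred, with finite variance. So $\|\partial_i\psi^{*m'}\|_1=O(m^{-1/2})$. Placing one derivative on each of $J$ such factors shows that every derivative of order $J$ of $\psi^{*Jm'}$ has $L^1$ norm $O(m^{-J/2})$. Taylor's formula and the vanishing moments now give $\|\varrho*\psi^{*Jm'}\|_1=O(m^{-J/2})$.
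\end{proof}

Put $D=U_r+1$, so that
\begin{equation}\label{Drange}
3r^2-2r<2D+1\le3r^2 .
\end{equation}
Let
\[
\lambda_s(\bm y)=\partial_\theta\prod_{i=1}^m\phi_s(y_i-\theta)\Big|_{\theta=0}=\frac{\sum_iy_i}{s}\,\phi_s^{\otimes m}(\bm y).
\]
The second lemma says that, as seen through the message, the $D$th derivative of $\lambda_s$ in $s$ can be imitated by laws of mean zero.

\begin{lemma}\label{mimic}
Fix $A>0$ and $0<\delta<1$. For all large $m$, there are finitely many real numbers $\omega_i$ and mean-zero probability densities $f_i=\phi(1+v_i)$ with the following properties. The $v_i$ are smooth with $\|v_i\|_\infty+\|v_i'\|_\infty\le\delta$, and:
\begin{description}
\item[(a)] $\sum_i|\omega_i|\le Cm^{D+1}$;
\item[(b)] for every $s$, the $\omega_i$ for which $f_i$ has variance $s$ sum to zero;
\item[(c)] $\big\|S_\#\big(\partial_s^D\lambda_s|_{s=1}-\sum_i\omega_if_i^{\otimes m}\big)\big\|_{\rm TV}\le Cm^{-A}$.
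\end{description}
\end{lemma}

\begin{proof}
\textit{Step 1: reduction to fixed products.} We have $\partial_s\phi_s=\phi_s''/2$. By the product rule, $\partial_s^D\lambda_s|_{s=1}$ is a sum of $m^{D+1}$ terms. Up to a fixed constant and a permutation of the coordinates, each is one of the finitely many products
\begin{equation}\label{term}
\phi^{(n_1)}\otimes\dots\otimes\phi^{(n_l)}\otimes\phi^{\otimes(m-l)},\qquad n_i\ge1,\quad\sum_in_i=2D+1 .
\end{equation}
Permutations do not affect $S$. Fix an integer $J\ge2(A+D+1)$. It is enough to approximate the image of each product (\ref{term}) within $O(m^{-J/2})$, using coefficients that have bounded total mass and satisfy (b).

\textit{Step 2: matching moments.} For a function $f$ on $\R$ with all absolute moments finite, define the formal power series
\[
\hat f=\sum_{k\ge0}h_k\int y^kf(y)\,dy
\]
in $x_1,\dots,x_r$. By (\ref{hdef}), it is the moment generating series of $S_\#f$. Tensor products of functions correspond to products of these series.

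Let $\rho$ be an even, smooth, compactly supported probability density, and put $\nu_k=(-1)^k\rho^{(k)}/k!$ for $k\ge2$. The moments of $\nu_k$ below order $k$ vanish, and its $k$th moment is one. The series $\hat\phi$ has constant term one and only even weights. So $\ell_k=\hat\nu_k/\hat\phi$ equals $h_k$ plus terms of higher weight and of the same parity as $k$.

Similarly, the series $\Gamma=\prod_{i\le l}(\widehat{\phi^{(n_i)}}/\hat\phi)$ contains only odd weights, all at least $2D+1$. By (\ref{Drange}) and Proposition \ref{algebra}, its lowest homogeneous part is a linear combination of products $h_{k_1}\cdots h_{k_q}$, with every $k_i\ge2$ and $\sum_ik_i$ odd. Subtract the same combination of the products $\ell_{k_1}\cdots\ell_{k_q}$. The remainder again has only odd weights, and its lowest weight is larger. After finitely many repetitions,
\begin{equation}\label{match}
\Gamma-\sum_{\bm k}c_{\bm k}\,\ell_{k_1}\cdots\ell_{k_q}
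\end{equation}
has only weights above $rJ$. It then has no monomial of ordinary degree at most $J$.

Choose a fixed $m_0$ that is at least $l$ and at least every length $q$ that occurs. Multiplying (\ref{match}) by $\hat\phi^{m_0}$ shows that
\[
\varrho=S_\#\Big(\bigotimes_{i\le l}\phi^{(n_i)}\otimes\phi^{\otimes(m_0-l)}-\sum_{\bm k}c_{\bm k}\bigotimes_{i\le q}\nu_{k_i}\otimes\phi^{\otimes(m_0-q)}\Big)
\]
has vanishing moments up to order $J$. Neither $\varrho$ nor the $c_{\bm k}$ depend on $m$. Replacing $m_0$ by $m$ convolves $\varrho$ with $S_\#\phi^{\otimes(m-m_0)}$. By Lemma \ref{smooth}, the result has norm $O(m^{-J/2})$.

\textit{Step 3: passing to probability densities.} Fix one of the tuples $\bm k$, and let $f_{\bm t}=\phi+\sum_{i\le q}t_i\nu_{k_i}$ for $\bm t\in[-\tau,\tau]^q$. For a small fixed $\tau>0$, these are mean-zero probability densities of the required form. The measure $S_\#f_{\bm t}^{\otimes m}$ is a polynomial of degree at most $m$ in $\bm t$, and
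\begin{equation}\label{polar}
\partial_{t_1}\cdots\partial_{t_q}S_\#f_{\bm t}^{\otimes m}\Big|_{\bm t=0}=\frac{m!}{(m-q)!}\,S_\#\Big(\bigotimes_{i\le q}\nu_{k_i}\otimes\phi^{\otimes(m-q)}\Big).
\end{equation}
Bernstein's inequality gives $|Q'(0)|\le(m/\tau)\max_{|t|\le\tau}|Q(t)|$ for polynomials $Q$ of degree at most $m$. By the Hahn--Banach and Carath\'eodory theorems, $Q'(0)=\int Q\,d\mu$ for all such $Q$, where $\mu$ is a finitely supported signed measure on $[-\tau,\tau]$ of norm at most $m/\tau$. So the image on the right of (\ref{polar}) is exactly a finite linear combination of the measures $S_\#f_{\bm t}^{\otimes m}$. Its coefficients are $\mu^{\otimes q}(m-q)!/m!$, which have bounded total mass.

Since $\sum_ik_i$ is odd, some $k_i$ is at least three. The variance of $f_{\bm t}$ does not depend on the corresponding $t_i$, and $\int1\,d\mu=0$. This proves (b).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
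For the lower bounds, we construct a scalar submodel $(\theta,\Pi_\theta)$ with $|\theta|\le T/\sqrt{Km}$. Give $\theta$ the squared-cosine prior on this interval, whose Fisher information is $\pi^2Km/T^2$. Suppose that the Fisher information of one message is at most $mI$ throughout the interval. The van Trees inequality \citep{gill} then bounds the Bayes risk of every estimator by
\begin{equation}\label{vt}
Km\,\E(\widetilde\theta-\theta)^2\ge(I+\pi^2/T^2)^{-1}.
\end{equation}
Here the score of a message is the conditional expectation, given the message, of the score of the agent's data. For general $p$, use independent copies of the submodel and the prior in the $p$ coordinates. The posterior factorizes, so the right side of (\ref{vt}) is a lower bound for $\mathcal R_r$.

\textit{Proof of results (1) and (2).} With Gaussian errors, the data and the variance of one agent together carry information $m\int g(s)s^{-1}ds$. Letting $T\to\infty$ in (\ref{vt}) gives $\mathcal R_r\ge V_\infty$. Theorem \ref{upper} gives $\limsup\mathcal R_r\le V_{L_r}$. Under the condition in (2), it gives $\limsup\mathcal R_r\le V_L$ for every $L$. Finally, $V_L\to V_\infty$ because polynomials approximate $1/s$ uniformly on $[1,\kappa]$.

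\textit{Proof of result (3).} By the Cauchy--Schwarz inequality, $V(w)=V_\infty$ only if $w$ is proportional to $1/s$. Hence $V_{U_r}>V_\infty$. We prove the lower bound in three steps.

\textit{Step 1: the part of a shift that will be hidden.} Optimizing over the scale of $w$ shows that
\begin{equation}\label{dual}
1/V_L=\max_{\deg w\le L}\int(2w-sw^2)\,g\,ds .
\end{equation}
Let $\mathcal J=[s_0,s_1]\subset(1,\kappa)$ with $s_0<s_1$. Let $w_0$ maximize $\int_{\mathcal J}(2w-sw^2)g\,ds$ over $\deg w\le U_r$, and put $u=(1-sw_0)g1_{\mathcal J}$. The first-order conditions say that $u$ is orthogonal to all polynomials of degree less than $D$. Also,
\[
I_{\mathcal J}:=\int\frac{(g-u)^2}{sg}\,ds=\int_{\mathcal J}sw_0^2\,g\,ds+\int_{\mathcal J^c}\frac gs\,ds .
\]
The first integral on the right is the maximum that defines $w_0$. This is a finite-dimensional, strictly concave quadratic problem, so $I_{\mathcal J}\to1/V_{U_r}$ as $\mathcal J$ increases to $(1,\kappa)$.

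Fix $\mathcal J$. Taylor's formula in $s$ and the orthogonality of $u$ give
\begin{equation}\label{peano}
\int u(s)\lambda_s\,ds=\int_{\mathcal J}\chi(s)\,\partial_s^D\lambda_s\,ds,\qquad
\chi(s)=\int_s^{s_1}\frac{(t-s)^{D-1}}{(D-1)!}\,u(t)\,dt .
\end{equation}
The function $\chi$ is bounded.

\textit{Step 2: the submodel.} Apply Lemma \ref{mimic} with $A=3(D+1)$, and with $\delta\le1/10$ so small that $(1-\delta)s_0\ge1$ and $(1+\delta)s_1\le\kappa$. Let $f_{i,s}$ be the density of $\sqrt s\,e$ when $e$ has density $f_i$. The variance of $f_i$ lies in $[1-\delta,1+\delta]$, and $1.1\int e^{y^2/3.6}\phi(y)\,dy=1.65\le M$. So $f_{i,s}$ satisfies (C1) for all $s\in\mathcal J$.

Write $[f]$ for the point mass at the error law with density $f$. Define a signed measure on error laws by
\[
\Xi=\int_{\mathcal J}\chi(s)\,s^{-D-1/2}\sum_i\omega_i\,[f_{i,s}]\,ds .
\]
Let $\overline\Xi$ be the same expression with $|\chi|$ and $|\omega_i|$ in place of $\chi$ and $\omega_i$.

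The function $\partial_s^D\lambda_s$ is $s^{-D-1/2}$ times the image of $\partial_s^D\lambda_s|_{s=1}$ under $\bm y\mapsto\sqrt s\,\bm y$. This dilation acts bijectively on the values of $S$. By (\ref{peano}) and Lemma \ref{mimic}(c),
\begin{equation}\label{err}
\int f^{\otimes m}\,\Xi(df)=\int u(s)\lambda_s\,ds+E,\qquad\|S_\#E\|_{\rm TV}\le Cm^{-A}.
\end{equation}

Fix a small $\epsilon>0$, and put $\Pi'=\epsilon m^{-D-1}\overline\Xi$. By Lemma \ref{mimic}(a), the image of $\Pi'$ under the variance map has a density $g_1\le C\epsilon$ supported in $[1,\kappa]$. By (C2), $g_1\le C\epsilon g$. These constants do not depend on $\epsilon$, so we may assume $g_1\le g/2$. Define
\[
\Pi_\theta=\int[\phi_s]\,\{g(s)-g_1(s)\}\,ds+\Pi'-\theta\,\Xi .
\]
For $|\theta|\le T/\sqrt{Km}$, (\ref{Drange}) and the assumption on $K$ give
\[
|\theta|\,m^{D+1}\le T\,(m^{2D+1}/K)^{1/2}\to0 .
\]
Hence eventually $\frac12\Pi'\le\Pi'-\theta\Xi\le\frac32\Pi'$. By Lemma \ref{mimic}(b), the image of $\Xi$ under the variance map is zero. So $\Pi_\theta$ is a probability distribution under which the variance has density exactly $g$. It satisfies (C1) and (C2).

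\textit{Step 3: the information in a message.} The data of one agent have the positive density
\[
\bm Y\mapsto\int f^{\otimes m}(\bm Y-\theta\bm 1)\,\Pi_\theta(df),
\]
which is smooth in $\theta$. Fix $\theta$, and express this density and its $\theta$-derivative as functions $q$ and $\dot q$ of $\bm e=\bm Y-\theta\bm1$. The message determines $S(\bm e)$ and is determined by it. By (\ref{err}), $\dot q=H-E$, where
\[
H=\int(g-g_1-u)\,\lambda_s\,ds-\int\sum_{i=1}^m\partial_{e_i}f^{\otimes m}\ (\Pi'-\theta\Xi)(df).
\]
The densities $f_{i,s}$ have uniformly bounded Fisher information for location, and $\Pi'$ has mass at most $C\epsilon$. The Cauchy--Schwarz inequality over the mixing distribution gives
\begin{equation}\label{info}
\int\frac{H^2}{q}\le m\int\frac{(g-g_1-u)^2}{s\,(g-g_1)}\,ds+C\epsilon m\le m\,(I_{\mathcal J}+C\epsilon).
\end{equation}
The last step expands the square and uses $0\le g_1\le C\epsilon g$ and $|u|\le Cg$.

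It remains to bound the contribution of $E$. By (\ref{err}),
\[
|E|\le\int f^{\otimes m}\,\overline\Xi(df)+\int|u|\,|\lambda_s|\,ds\le\Big(\frac{2m^{D+1}}{\epsilon}+C\Big|\sum_ie_i\Big|\Big)\,q .
\]
Let $X$ be the conditional expectation of $E/q$ given $S(\bm e)$, under $q$. The last display gives $\|X\|_3=O(m^{D+1})$. By (\ref{err}), $\|X\|_1=\|S_\#E\|_{\rm TV}=O(m^{-3(D+1)})$. Therefore
\[
\|X\|_2\le\|X\|_1^{1/4}\|X\|_3^{3/4}=O(1).
\]
Together with (\ref{info}), this bounds the information in one message by $m\{I_{\mathcal J}+C\epsilon+o(1)\}$, uniformly in $\theta$. By (\ref{vt}),
\[
\liminf\mathcal R_r\ge(I_{\mathcal J}+C\epsilon+\pi^2/T^2)^{-1}.
\]
Let $T\to\infty$, then $\epsilon\to0$, and finally let $\mathcal J$ increase to $(1,\kappa)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cost}.}
Result (1) follows directly from Theorem \ref{main}.

\textit{Proof of result (2).} By Theorem \ref{main}, $V_{U_r}\le\limsup_{m,K\to\infty}\mathcal R_r\le V_{L_r}$. So it suffices to show that
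\[
\inf_gV_\infty/V_L=\tanh^2\{(L+1)\vartheta\}.
\]
This is the classical Chebyshev calculation from the analysis of conjugate gradients \citep{greenbaum}, which we include for completeness. Let $\mu(ds)=V_\infty s^{-1}g(s)\,ds$, a probability measure. By (\ref{dual}),
\begin{equation}\label{cg}
1-V_\infty/V_L=\min_{\deg w\le L}\int(1-sw)^2\,d\mu .
\end{equation}
Let $T_{L+1}$ be the Chebyshev polynomial of degree $L+1$. Put $B=\cosh\{(L+1)\vartheta\}$, which equals $T_{L+1}\{(\kappa+1)/(\kappa-1)\}$. Then
\[
w(s)=\frac1s\Big\{1-\frac1B\,T_{L+1}\Big(\frac{\kappa+1-2s}{\kappa-1}\Big)\Big\}
\]
is a polynomial of degree $L$. On $[1,\kappa]$ it is positive and satisfies $|1-sw|\le1/B$. Hence, for every $g$,
\[
V_\infty/V(w)\ge V_\infty\int(2w-sw^2)\,g\,ds\ge1-B^{-2}=\tanh^2\{(L+1)\vartheta\}.
\]

Conversely, let $t_0,\dots,t_{L+1}\in[1,\kappa]$ be the points where the rescaled Chebyshev polynomial alternates between $1$ and $-1$. Lagrange interpolation gives $Q(0)=\sum_ia_iQ(t_i)$ for $\deg Q\le L+1$. The $a_i$ are nonzero and alternate in sign, so $\sum_i|a_i|=B$. Let $\mu_0$ put mass $|a_i|/B$ at $t_i$. For $Q=1-sw$ with any $w$ of degree at most $L$, the Cauchy--Schwarz inequality gives $\int Q^2d\mu_0\ge B^{-2}$. The measure $\mu_0$ is a weak limit of measures $\mu$ arising from densities allowed by (C2). The minimum in (\ref{cg}) is continuous along this limit, because its Gram matrix is nonsingular at $\mu_0$. This proves the reverse inequality.

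\textit{Proof of result (3).} The inequality $\tanh^2\{(L+1)\vartheta\}\ge1-\eta$ is equivalent to $L+1\ge\Lambda$. Now apply (2), using $L_r+1\ge(r-1)^2/4$ and $U_r+1\le3r^2/2$. For $\kappa\ge2$ and $\eta\le1/2$, we have $\Lambda\asymp\sqrt\kappa\,\log(1/\eta)$. \hfill$\square$

\end{document}
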